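# A Short Proof of Quantized Edge Agreement for Second-order Multi-agent Systems under Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the quantized edge agreement theorem of Zeng, Wang and Zheng, in corrected form. Their assumptions are kept: a directed spanning tree, a large enough gain and small enough Lipschitz constants. The reduced model comes from one matrix multiplication, and one differential inequality covers both quantizers. With uniform quantizers, the agents reach the ball of the original radius in finite time and then remain within an explicit multiple of that radius. Under an extra gain condition, automatic for $\sigma\ge4$, they eventually remain in the ball itself. With logarithmic quantizers below the original threshold, the original exponential estimate holds with its exponent halved. A two-agent example shows that this correction is necessary.

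**Key words:** edge agreement, essential edge Laplacian, multi-agent system, quantized measurements.

## 1. Introduction

Edge agreement describes a network by the differences between neighbouring agents, so that consensus becomes stability of the origin. Zelazo and Mesbahi [1] developed this viewpoint and its reduction to a spanning tree. Directed graphs are treated in [2,3].

Quantized relative measurements were studied for first-order agents in [4] and for second-order agents in [5]. Zeng, Wang and Zheng [6, Theorem 6] considered nonlinear second-order agents on any digraph with a spanning tree, using the gains of Hu [7]. They stated a radius of agreement for uniform quantizers, and a threshold and decay rate for logarithmic ones. Their proof uses two spectral lemmas from [2], a similarity transformation built on the flow space, a Schur complement, and a separate estimate for each quantizer. The sequel [8] follows the same route, and we know of no other proof.

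This note makes two contributions. First, it shortens that route. The full edge Laplacian, the flow space and the Schur complement are not needed, and the nonlinearity and quantization error are estimated as a single perturbation. The quadratic form we start from is that of [6]. The sliding variable (see, e.g., [9]) and the invariant ellipsoid argument [8,10] are standard.

Second, it deals with three problems in the original argument.

- **The Lipschitz bound.** Inequality (17) of [6] omits a factor of up to $\sqrt2$. We nevertheless keep the original hypotheses, radius and threshold, by absorbing the excess into a total derivative.
- **The exponent.** The stated decay estimate is false. We prove it with half the exponent, and the factor $1/2$ is best possible.
- **The ball.** The argument of [6] concerns the decrease of a Lyapunov function outside a ball, which does not make the ball invariant. We prove that the ball is always reached in finite time. If convergence to the ball is read as eventual confinement, we prove it with the original radius only when $\sigma^4\ge8\lambda_{\max}(H)$, and otherwise with an explicit larger radius.

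Section 2 contains the graph preliminaries and Section 3 the theorem and its proof. Section 4 gives two examples, and Section 5 concludes.

## 2. Basic Notions and Preliminary Results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\mathbf 1$ for the all-ones vector. Let $\mathcal G$ be a digraph with $N\ge2$ nodes and $L$ edges, where the edge $(j,i)$ has weight $a_{ij}>0$. Set $a_{ij}=0$ for non-edges.

In the incidence matrix $E$, the column of $(j,i)$ has $+1$ in row $j$ and $-1$ in row $i$. In the weighted in-incidence matrix $E_\odot^w$, its only nonzero entry is $-a_{ij}$, in row $i$. The graph Laplacian $L_{\mathcal G}=E_\odot^wE^T$ therefore acts by
$$(L_{\mathcal G}u)_i=\sum_j a_{ij}(u_i-u_j).$$

Throughout, $\mathcal G$ is *quasi-strongly connected*, meaning that it has a directed spanning tree. Fix one, and let $E_{\mathcal T}$ consist of its $N-1$ columns of $E$. The map $E_{\mathcal T}^T$ is onto, and its kernel is spanned by $\mathbf 1$. Every edge difference is a signed sum of differences along the tree, so $E=E_{\mathcal T}R$ for a unique matrix $R$. Put
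$$\hat L_{\mathcal O}=E_{\mathcal T}^TE_\odot^w,\qquad \hat L_e=\hat L_{\mathcal O}R^T .$$
The matrix $\hat L_e$ is the *essential edge Laplacian* of [6]. It satisfies $\hat L_eE_{\mathcal T}^T=E_{\mathcal T}^TL_{\mathcal G}$.

The next lemma is a form of a classical fact [11]. We include a direct proof.

**Lemma 1.** *The equation*
$$H\hat L_e+\hat L_e^TH=I \tag{1}$$
*has a unique solution $H$, and $H$ is symmetric positive definite.*

**Proof.** Let $\lambda$ be an eigenvalue of $\hat L_e$. Write an eigenvector as $E_{\mathcal T}^Tu$ with $u$ nonconstant. Then $L_{\mathcal G}u=\lambda u+\alpha\mathbf 1$ for some scalar $\alpha$.

Suppose $\lambda=0$, and take $u$ real. A node where $u$ is maximal gives $\alpha\ge0$, and a node where it is minimal gives $\alpha\le0$. Hence $L_{\mathcal G}u=0$, so each extreme value passes from a node to its parent in the tree. The root then carries both extremes, and $u$ is constant, a contradiction.

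Thus $\lambda\ne0$, and $u+(\alpha/\lambda)\mathbf 1$ is an eigenvector of $L_{\mathcal G}$ for $\lambda$. Gershgorin's theorem gives $|\lambda-d_i|\le d_i$ for some $d_i=\sum_ja_{ij}$, so $\operatorname{Re}\lambda>0$. Consequently the unique solution of (1) is $H=\int_0^\infty e^{-t\hat L_e^T}e^{-t\hat L_e}\,dt$. ∎

Equation (12) of [6] has $-I$ on the right. This is a misprint: the computations of [6] and [8] use (1).

## 3. Quantized Edge Agreement of Second-order Nonlinear Agents

### 3.1 Problem Formulation

Agent $i$ has position $x_i\in\mathbb R^n$ and velocity $v_i\in\mathbb R^n$. With gain $\sigma$, the closed loop is
$$\dot x_i=v_i,\qquad \dot v_i=f(x_i,v_i,t)+\sum_j a_{ij}\big[\sigma^2Q(x_j-x_i)+\sigma^3Q(v_j-v_i)\big]. \tag{2}$$

**Assumption 2.** *There are constants $\xi_1,\xi_2\ge0$ such that, for all arguments,*
$$|f(x,v,t)-f(x',v',t)|\le\xi_1|x-x'|+\xi_2|v-v'|.$$

We put $\xi=\max(\xi_1,\xi_2)$. The quantizer $Q$ acts on each coordinate. It is *uniform* if $|Q(\tau)-\tau|\le\delta_u$ for all real $\tau$, and *logarithmic* if $|Q(\tau)-\tau|\le\delta_l|\tau|$, where $\delta_u,\delta_l>0$.

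Let $\mathbf x,\mathbf v,F$ stack the positions, velocities and values of $f$. From now on the factors $\otimes I_n$ are omitted. The tree states and quantization errors are
$$x=E_{\mathcal T}^T\mathbf x,\qquad v=E_{\mathcal T}^T\mathbf v,\qquad z=(x,v),$$
$$e_x=Q(R^Tx)-R^Tx,\qquad e_v=Q(R^Tv)-R^Tv,\qquad \omega=(e_x,e_v).$$
Our $z$ is the $z_{\mathcal T}$ of [6], and agreement means $z=0$. Multiplying the stacked form of (2) by $E_{\mathcal T}^T$ gives the reduced model
$$\dot x=v,\qquad \dot v=g-\sigma^2\hat L_e s-\sigma^2\hat L_{\mathcal O}(e_x+\sigma e_v), \tag{3}$$
where $s=x+\sigma v$ and $g=E_{\mathcal T}^TF$. Assumption 2, applied on each tree edge, gives $|g|\le\sqrt2\,\xi|z|$. The errors satisfy
$$|\omega|\le\sqrt{2nL}\,\delta_u\quad\text{(uniform)},\qquad |\omega|\le\delta_l\|R^T\|\,|z|\quad\text{(logarithmic)}. \tag{4}$$

A *solution* is a locally absolutely continuous $z$ on $[0,\infty)$ that satisfies (3) almost everywhere, for some $g$ and $\omega$ obeying these bounds. The bounds are preserved by limits and convex combinations, so Filippov and Krasovskii solutions are included. Differential inequalities below hold almost everywhere.

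### 3.2 Main Results

As in [6], define
$$\mathcal L_{\mathcal T}=\begin{bmatrix}0&I\\-\sigma^2\hat L_e&-\sigma^3\hat L_e\end{bmatrix},\quad
\mathcal L_{\mathcal T1}=\begin{bmatrix}0&0\\-\sigma^2\hat L_{\mathcal O}&-\sigma^3\hat L_{\mathcal O}\end{bmatrix},\quad
\mathcal P=\begin{bmatrix}\sigma H&H\\H&\sigma H\end{bmatrix},$$
and $\mathcal Q=-(\mathcal P\mathcal L_{\mathcal T}+\mathcal L_{\mathcal T}^T\mathcal P)$. Let $h$ and $m$ be the largest and smallest eigenvalues of $H$. For $\sigma>1$, write
$$p=\|\mathcal P\|=(\sigma+1)h,\qquad p_0=\lambda_{\min}(\mathcal P)=(\sigma-1)m,$$
$$q=\lambda_{\min}(\mathcal Q),\qquad b=\|\mathcal P\mathcal L_{\mathcal T1}\|,\qquad \gamma=\sqrt{(1+1/\sigma)\,p/p_0}.$$
Since $p/p_0>1+1/\sigma$, we have $\gamma<p/p_0$.

The proof uses a symmetry of the form $\mathcal Q$.

**Lemma 3.** *Let $\sigma>1$ and $q>0$, and put $D=z^T\mathcal Qz/q$, so that $D\ge|z|^2$. Then*
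$$2\big(|x|^2+\sigma^2|v|^2\big)\le(\sigma^2+3)D, \tag{5}$$
$$q\le\sigma^2,\qquad q\le 2m\,\frac{\sigma^2-1}{\sigma^2+1}. \tag{6}$$

**Proof.** Put $\nu=\sigma^2-1$ and $y=(\sigma x+v)/\nu$. Then $\mathcal Pz=(\nu Hy,Hs)$ and $\sigma s=\nu(y+v)$. By (1),
$$z^T\mathcal Qz=\sigma^2|s|^2-2\nu\,y^THv=\nu^2|y+v|^2-2\nu\,y^THv .$$
So $D$ is symmetric in the independent variables $y$ and $v$.

Cauchy–Schwarz gives $\nu^2|y|^2\le(\nu+2)|z|^2\le(\nu+2)D$ for all $(y,v)$. By symmetry, $\nu^2|v|^2\le(\nu+2)D$. Also $|v|^2\le D$. Using the first of these bounds for $\nu\ge2$ and the second for $\nu\le2$, we get $2\nu|v|^2\le(\nu+2)D$. Adding $2|z|^2\le2D$ yields (5).

For (6), test $z^T\mathcal Qz\ge q|z|^2$ first with $v=0$, and then with $x=-\sigma v$ and $Hv=mv$. ∎

**Theorem 4.** *Let $\mathcal G$ be quasi-strongly connected and let Assumption 2 hold. Suppose that $\sigma>\sqrt{h/2+1}$ and $q-2\xi p>0$. Then every solution has the following properties.*

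*(1) With uniform quantizers, the solution reaches the ball*
$$|z|\le r:=\frac{2\sqrt{2nL}\,\delta_u\,b}{q-2\xi p}$$
*in finite time, and returns to it whenever it leaves. From its first arrival onwards, $|z|\le\gamma r$. If moreover $\sigma^4\ge8h$, which holds whenever $\sigma\ge4$, then $|z(t)|\le r$ for all large $t$.*

*(2) With logarithmic quantizers satisfying*
$$\delta_l<\frac{q-2\xi p}{2b\|R^T\|},$$
*the solution converges exponentially to agreement. With $\pi=q-2\xi p-2\delta_lb\|R^T\|$, for all $t\ge0$,*
$$|z(t)|\le\gamma\,e^{-\pi t/(2p)}|z(0)|\le\frac{\lambda_{\max}(\mathcal P)}{\lambda_{\min}(\mathcal P)}\,e^{-\frac{\pi t}{2\lambda_{\max}(\mathcal P)}}|z(0)|. \tag{7}$$

**Proof.** *The perturbation.* Put $\psi=-\sigma^2H\hat L_{\mathcal O}(e_x+\sigma e_v)$ and $\phi=Hg+\psi$. By (3),
$$H\dot v=-\sigma^2H\hat L_es+\phi,\qquad \frac{d}{dt}\,z^T\mathcal Pz=-qD+2s^T\phi. \tag{8}$$
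We have $\mathcal P\mathcal L_{\mathcal T1}\omega=(\psi,\sigma\psi)$, so $\sqrt{\sigma^2+1}\,|\psi|\le b|\omega|$. Since $|Hg|\le\sqrt2\,h\xi|z|$ and $(\sigma+1)^2\le2(\sigma^2+1)$,
$$\sqrt2\,(\sigma+1)|\phi|\le2\xi p|z|+2b|\omega|\le\begin{cases}q\max(|z|,r)&\text{(uniform)},\\ (q-\pi)|z|&\text{(logarithmic)}.\end{cases} \tag{9}$$
Let $a=q$ in the uniform case and $a=q-\pi$ in the logarithmic case, so that $0<a\le q$. The right side of (9) equals $a|z|$ whenever $|z|\ge r$ in the first case, and always in the second.

*The differential inequality.* Put
$$c=\frac{a\sigma}{(\sigma+1)^2},\qquad \varepsilon=\frac{\sigma-1}{(\sigma+1)^2},\qquad U=z^T\mathcal Pz-c|x|^2 .$$
By (6), $c\le q/4\le p_0/(\sigma+1)$. Hence
$$\gamma^{-2}p\,|z|^2\le U\le p\,|z|^2. \tag{10}$$
The cross term of $|s|^2$ is a total derivative:
$$|s|^2=|x|^2+\sigma^2|v|^2+\sigma\frac{d}{dt}|x|^2 .$$
Whenever the right side of (9) equals $a|z|$, Young's inequality and (5) therefore give
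$$2s^T\phi\le a\Big(\frac{|s|^2}{(\sigma+1)^2}+\frac{|z|^2}{2}\Big)\le a(1-\varepsilon)D+c\,\frac{d}{dt}|x|^2 .$$
At such times, by (8),
$$\dot U\le-(q-a+\varepsilon a)|z|^2. \tag{11}$$

*Logarithmic quantizers.* Here (11) gives $\dot U\le-\pi|z|^2\le-(\pi/p)U$. Integrating and using (10) yields (7).

*Uniform quantizers.* Here (11) gives $\dot U\le-\varepsilon qr^2<0$ outside the ball. As $U\ge0$, the solution cannot stay outside on any half-line of times. In the ball, $U\le pr^2$. Whenever $U>pr^2$, the solution is outside the ball and $U$ decreases. Thus $U\le pr^2$ from the first arrival onwards, and (10) gives $|z|\le\gamma r$.

*Confinement.* If $\sigma\ge4$, the gain hypothesis gives $8h<16\sigma^2\le\sigma^4$. Now assume $\sigma^4\ge8h$, and let $W=x^THx+s^THs$. From $\sigma v=s-x$, (1) and (8),
$$\dot W=-\frac2\sigma W+\frac4\sigma s^THs-\sigma^3|s|^2+2\sigma s^T\phi\le-\frac2\sigma W-\frac{\sigma^3}{2}|s|^2+2\sigma s^T\phi\le-\frac2\sigma\big(W-|\phi|^2\big).$$
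Let $Z=\limsup_{t\to\infty}|z(t)|$, which is finite by the previous step. Since (6) gives $q^2\le2m\sigma^2$, it follows from (9) that
$$\limsup_{t\to\infty}W\le\limsup_{t\to\infty}|\phi|^2\le\frac{m\sigma^2}{(\sigma+1)^2}\max(Z,r)^2 .$$
On the other hand, $\sigma^2|z|^2=\sigma^2|x|^2+|s-x|^2\le(\sigma^2+2)W/m$. Hence
$$Z^2\le\frac{\sigma^2+2}{(\sigma+1)^2}\max(Z,r)^2 .$$
The fraction is less than $1$, so $Z<r$. ∎

**Remark 5.** The bound $|g|\le\xi|z|$ used in [6] is valid if $\xi_1\xi_2=0$, or if $\xi$ is replaced throughout by $\sqrt{\xi_1^2+\xi_2^2}$. In that situation (8) gives directly
$$\frac{d}{dt}\,z^T\mathcal Pz\le-(q-2\xi p)|z|^2+2b|\omega||z|.$$
In the logarithmic case this yields (7) with $\sqrt{p/p_0}$ in place of $\gamma$. In the uniform case the right side is at most $-\frac12(q-2\xi p)(|z|^2-r^2)$, so $\limsup|z|\le\sqrt{p/p_0}\,r$. Lemma 3 is not needed for these two estimates.

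## 4. Examples

Both examples have two scalar agents joined by one edge of weight $w$. Thus $R=1$, $\hat L_e=\hat L_{\mathcal O}=w$ and $H=1/(2w)$.

### 4.1 The Exponent Must Be Halved

The estimate in [6] has $e^{-\pi t/p}$ in place of $e^{-\pi t/(2p)}$. Take $w=1/2$, $\sigma=3$, $f=0$ and any logarithmic quantizer with $\delta_l=10^{-3}$. Then
$$p=4,\qquad b=45,\qquad \mathcal Q=\begin{bmatrix}9&24\\24&79\end{bmatrix}.$$
Since $7.5\cdot77.5>24^2$, we have $q>1.5$. All hypotheses hold, and $\pi/p>0.3525$.

Start at $(x,v)=(1,0)$ and put $\zeta=v+0.35x$. While $x$ and $\zeta$ are positive, we have $|e_x|\le10^{-3}x$ and $|e_v|\le10^{-3}(\zeta+0.35x)$. Therefore
$$\dot x=\zeta-0.35x\ge-0.35x,$$
$$\dot\zeta=-13.15\zeta+0.1025x-4.5e_x-13.5e_v\ge-14\zeta .$$
So both remain positive, and $|z(t)|\ge x(t)\ge e^{-0.35t}$. No bound of the form $Ce^{-\pi t/p}$ can hold.

Now keep $w=1/2$ and $f=0$, and let $\sigma\to\infty$. Use exact measurements, which are admissible for every $\delta_l$. By (6),
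$$2\ge q\ge\frac{\det\mathcal Q}{\operatorname{tr}\mathcal Q}=\frac{\sigma^2(2\sigma^2-3)}{\sigma^4+\sigma^2-2}\longrightarrow2 .$$
Thus $\pi/p\sim2/\sigma$ if $\delta_l$ tends to zero fast enough. The slow root of the characteristic polynomial $\lambda^2+\frac12\sigma^3\lambda+\frac12\sigma^2$ is asymptotic to $-1/\sigma$. Hence no larger constant can replace the factor $1/2$ in the exponent of (7).

### 4.2 The Original Lyapunov Function Can Increase

Take $w=1/6$, $\sigma=\sqrt3$, exact measurements, and $f(x,v,t)=\xi(x+v)$ with $\xi=0.182$. Then $H=3$, $\mathcal Q=3I$ and $2\xi p<2.99$, so the hypotheses hold. At $(x,v)=(3,4)$, however, (8) gives
$$\frac{d}{dt}\,z^T\mathcal Pz=-75+42(3+4\sqrt3)\,\xi>0.8 .$$
So $z^T\mathcal Pz$ need not decrease under the original hypotheses. This is why $U$ contains the term $-c|x|^2$.

## 5. Conclusions

Under the hypotheses of [6], the single inequality (11) gives finite-time arrival in the original ball for uniform quantizers. It also gives exponential agreement below the original threshold for logarithmic quantizers, with the exponent necessarily halved. Eventual confinement to the original ball was proved for $\sigma^4\ge8\lambda_{\max}(H)$. For smaller admissible gains we proved confinement to the radius $\gamma r$, and we have neither proved nor disproved it for the radius $r$.
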